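\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\X}{\oplus}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\cnf}{\operatorname{cnf}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tests}{\mathcal{B}}
\newcommand{\Sol}{\mathcal{A}}
\newcommand{\Cand}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\SUBST}{\textsf{Subst}}

\title{Limits of Simulating Gauss-Jordan Elimination with Resolution and Auxiliary Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A SAT solver can handle parity (xor) constraints lazily, with a Gauss-Jordan elimination module, or eagerly, through a CNF encoding with redundant constraints and auxiliary variables. In general no polynomial-size encoding makes unit propagation complete, but this leaves open whether clause learning could derive the missing consequences quickly. We show that it cannot, for all encodings that depend only on the xor-constraints and in which each auxiliary variable is a function of a bounded number of parities. These include every encoding obtained by adding xor-constraints. If such an encoding of length $N$ lets resolution refute each inconsistent set of assumptions with $S$ clauses, then added xor-constraints of total length quasi-polynomial in $N$ and $S$ make unit propagation complete. For an explicit conjunction of length $O(n^2)$, we prove that $\max(N,S)\ge 2^{n^{\Omega(1)}}$. Both results rest on a size-width relation for xor-constraints that does not involve the number of variables: a resolution refutation with $S$ clauses of xor-constraints of width at most $m$ yields a refutation by linear combinations of width $m+O(\log^{14}S)$.
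\end{abstract}

\section{Introduction}

Conflict-driven clause learning (CDCL) SAT solvers work on formulas in conjunctive normal form (CNF), and the proofs that they find are resolution proofs~\cite{BKS04}. Parity (xor) constraints, which are common in cryptanalysis and hardware verification, show what this restriction can cost. Gaussian elimination solves them in polynomial time, whereas their direct CNF translations may have only exponentially long refutations~\cite{Urq87}. Two remedies have been developed. The \emph{lazy} one attaches a parity reasoning module to the solver, as in the DPLL(XOR) framework~\cite{LJN10}; the strongest such modules perform Gauss-Jordan elimination~\cite{HJ12,LJN12gj}. The \emph{eager} one leaves the solver unchanged and adds redundant xor-constraints and auxiliary variables before translating to CNF~\cite{LJN12cp,LJN13,GK13}.

Laitinen, Junttila and Niemel\"a~\cite{LJN13} asked how far simple proof systems can imitate the lazy modules. They showed that resolution simulates equivalence reasoning on xor-constraints of bounded width. They also constructed \emph{GE-simulation formulas}, which make unit propagation as strong as Gauss-Jordan elimination and have size exponential in the treewidth. Gwynne and Kullmann~\cite{GK13} proved that polynomial size cannot be achieved in general, using a connection to monotone circuits~\cite{BKNW09}, for which exponential lower bounds are now known~\cite{GKRS19}. Their argument applies to arbitrary CNF encodings and extends from unit propagation to resolution of bounded width.

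An eager encoding, however, is given to a solver that learns clauses, and such a solver can in principle be as strong as unrestricted resolution~\cite{PD11}. It does not need complete propagation. It would suffice that every consequence of the xor-constraints has a short derivation. The question that matters for the eager approach is therefore whether there is a small encoding with which \emph{resolution} simulates Gauss-Jordan elimination.

In this paper, we answer this question negatively for \emph{$k$-parity encodings}, where $k$ is any constant. In such an encoding, each auxiliary variable can be interpreted as a Boolean function of $k$ parities of the original variables. The parities may be arbitrarily long, the encoding may contain clauses of any width, and it need not be efficiently computable. Like a GE-simulation formula, it must be chosen from the xor-constraints alone, before the rest of the problem is known. Every translation that adds xor-constraints, including those in~\cite{LJN12cp,LJN13}, has $k=1$. Our results do not cover CNF encodings with completely arbitrary auxiliary variables.

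We first show that on such encodings resolution is at most quasi-polynomially better than unit propagation, instance by instance. Suppose that a satisfiable xor-constraint conjunction has a $k$-parity encoding of length $N$ on which every inconsistent set of assumptions has a refutation with $S$ clauses. Then it has a GE-simulation formula of length quasi-polynomial in $N$ and $S$. The converse holds with linear loss.

We then give an explicit conjunction of length $O(n^2)$ for which $\max(N,S)\ge 2^{n^{\Omega(1)}}$. For $k=1$ the bound is $\log N\cdot\log^{14}S=\Omega(n)$, so that polynomial-size refutations require encodings almost as large as those given by the treewidth translation of~\cite{LJN13}. The hard assumptions are refuted in $2n$ steps by equivalence reasoning alone. They describe a reordered parity formula, which Chew, de Colnet, Slivovsky and Szeider~\cite{CCSS24} proved hard for resolution under the standard chain encoding.

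The main obstacle is the number of auxiliary variables. The size-width relation of Ben-Sasson and Wigderson~\cite{BW01} turns a width lower bound $w$ into a size lower bound $\exp(\Omega(w^2/N))$ for bounded-width formulas with $N$ variables. This gives nothing once $N\ge w^2$, and for general formulas the dependence on $N$ is necessary~\cite{BG01}. We prove that for xor-constraints it can be removed: constraints of width at most $m$ that have a resolution refutation with $S$ clauses can be refuted in width $O(m+\log^{14}S)$. For Tseitin formulas of bounded degree, where every variable occurs in two constraints, a relation of this kind follows from the grid-minor argument of Galesi, Itsykson, Riazanov and Sofronova~\cite{GIRS23}. An encoding need not have such a graph structure. Lower bounds in the presence of extension variables are known when each of them depends on few original variables~\cite{ABRW04,Sok22}. The recent lower bounds for resolution over parities~\cite{Bra26,Pan26} do allow long parities, but linear systems are easy for that proof system. Our argument instead proves a union bound that is valid for linear systems that are only locally consistent.

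All proofs are collected in the appendix.

\section{Preliminaries}

We write the truth values as $0$ and $1$, and logarithms have base two. The \emph{length} of a formula is the number of its clauses or constraints plus the number of variable occurrences in it. The parameters $N$ and $S$ are always at least $2$. Hidden constants may depend on the fixed integer $k\ge1$.

\paragraph{Resolution.}
The resolvent of $z\lor C$ and $\neg z\lor C'$ on the pivot $z$ is $C\lor C'$. A refutation of a CNF formula is a sequence of clauses that ends with the empty clause, and in which each clause is either an \emph{input} clause of the formula or is \emph{derived} as the resolvent of two earlier ones.

\paragraph{Xor-constraints.}
A \emph{parity} is a sum $x_1\X\dots\X x_m$ of distinct variables, and an \emph{affine form} is a parity plus a constant. An \emph{xor-constraint} of \emph{width} $m$ is an equation $x_1\X\dots\X x_m\equiv b$ with $b\in\{0,1\}$. Constraints of width one are identified with literals. The \emph{linear combination} $D+E$ is the sum of the equations $D$ and $E$ modulo two. A conjunction of xor-constraints is unsatisfiable exactly when some of its members sum to $0\equiv1$. We write $\cnf(D)$ for the CNF translation of $D$ without new variables, and extend this notation to conjunctions. Unit propagation assigns the last unassigned variable of a constraint, and reports a conflict when a constraint is violated.

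\subsection{Encodings and Simulation}

Let $\phi$ be a satisfiable conjunction of xor-constraints over the variables $X$. An \emph{assumption set} $\rho$ is a conjunction of literals over distinct variables of $X$. It is \emph{inconsistent} if $\phi\land\rho$ is unsatisfiable.

Following~\cite{LJN13}, an xor-constraint conjunction $\psi$ is a \emph{GE-simulation formula} for $\phi$ if (i) the solutions of $\phi\land\psi$, projected to $X$, are those of $\phi$, and (ii) for every assumption set $\rho$, unit propagation on $\phi\land\psi\land\rho$ finds a conflict if $\rho$ is inconsistent, and otherwise derives every literal over $X$ that $\phi\land\rho$ implies.

An \emph{encoding} of $\phi$ is a CNF formula $F$ with $X\subseteq\vars(F)$ whose models, projected to $X$, are the solutions of $\phi$.

\begin{definition}
An encoding $F$ of $\phi$ is a \emph{$k$-parity encoding} if for each auxiliary variable $z\in\vars(F)\setminus X$ there are parities $u_{z,1},\dots,u_{z,k}$ over $X$ and a Boolean function $g_z$ such that setting every $z$ to $g_z(u_{z,1},\dots,u_{z,k})$ extends each solution of $\phi$ to a model of $F$.
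\end{definition}

\begin{example}
Let $\psi$ be any xor-constraint conjunction with property (i) above. A surjective affine map has an affine right inverse, so $\cnf(\phi\land\psi)$ is a $1$-parity encoding. It remains one if we add any clauses that it implies. If we define further variables by gates of fan-in $f$, nested to depth $d$ on top of the variables of $\phi\land\psi$, we get an $f^d$-parity encoding.
\end{example}

\begin{definition}
An encoding $F$ of $\phi$ has \emph{overhead at most $S$} if, for every inconsistent assumption set $\rho$, the formula $F\land\rho$ has a resolution refutation with at most $S$ clauses.
\end{definition}

The overhead measures how well resolution on $F$ simulates a Gauss-Jordan module for $\phi$. The module refutes $\phi\land\rho$ without any search, so a polynomial simulation needs polynomial overhead, already for problems whose CNF part consists of unit clauses. Conversely, if the overhead is at most $S$, then each clause that the module could return as an explanation has a subclause that is derivable from $F$ with at most $S$ clauses.

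\section{Local Consistency and Resolution}\label{Sec:Local}

Let $\psi$ be a possibly unsatisfiable conjunction of xor-constraints over variables $Y$. A \emph{$w$-derivation} from $\psi$ is a sequence of xor-constraints of width at most $w$, each of which is in $\psi$, is $0\equiv0$, or is the linear combination of two earlier ones. We call $\psi$ \emph{$w$-consistent} if $0\equiv1$ is not $w$-derivable.

Assume that $\psi$ is $w$-consistent. For $M\subseteq Y$ with $|M|\le w$, a \emph{state} on $M$ is an assignment to $M$ that satisfies all $w$-derivable constraints whose variables lie in $M$. States behave like projections of a solution set, although there may be no solution.

\begin{lemma}\label{Lem:States}
Let $M'\subseteq M\subseteq Y$ with $|M|\le w$. There is a state on $M$, and the states on $M'$ are exactly the restrictions of the states on $M$.
\end{lemma}

Two states on $T$ and $T'$ are \emph{compatible} if they are restrictions of one state on $T\cup T'$. A \emph{test} $B$ consists of a set $T_B\subseteq Y$ and a set of states on $T_B$ that it \emph{rejects}. A family $\Tests$ of tests defines the following game, a variant of the usual games for resolution~\cite{Pud00,AD08}. In each round the Prover names a test $B\in\Tests$. The Adversary answers with a state on $T_B$ that is compatible with her previous answer, if there is one. She loses if $B$ rejects her answer.

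If $\psi$ is satisfiable and every test rejects less than a $1/|\Tests|$ fraction of its states, the union bound gives a solution that passes all tests, and the Adversary can answer from it forever. Our main technical result says that local consistency can replace satisfiability, at a polynomial cost in the exponent.

\begin{theorem}\label{Thm:Union}
Let $L\ge4$ and $r\ge1$ be integers, and let $\psi$ be $w$-consistent with $w\ge20L^2r^3$. Let $\Tests$ be a family of at most $2^L$ tests, each having at most $r$ variables and rejecting at most a $2^{-4L^4}$ fraction of its states. Then the Adversary has a strategy that does not lose in the first $2^L-1$ rounds.
\end{theorem}

\begin{example}
Answering at random is not enough. Let $\psi$ be empty, and take tests on the sets $\{v_1,\dots,v_i\}$ for $i\le r$, where the only rejected state is the all-zero state of the largest set. After obtaining zeros on $v_1,\dots,v_i$, the Prover alternates between the tests $i+1$ and $i$ until $v_{i+1}$ is also answered with zero. He wins in $O(r)$ expected rounds. Here the Adversary could have fixed all values in advance, but for an unsatisfiable $\psi$ she cannot do so.
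\end{example}

In our strategy the Adversary keeps values for some variables beyond the current test. Each time she chooses new values, she can ensure that the conditional rejection probability of every test grows by at most a factor $2^{O(L^2)}$. The difficulty is to ensure that each test depends on only a few of the choices that she still remembers. For this, she assigns ahead of time the variables that are relevant to many tests, giving exponentially more weight to tests that already depend on many choices. She forgets these values on the schedule of a binary counter. The reweighting is in the spirit of Clarkson's algorithm~\cite{Cla95}, and the schedule is that of the logarithmic method of Bentley and Saxe~\cite{BS80}.

\subsection{From Tests to Clauses}

A \emph{$k$-condition} is a Boolean function $g$ of a set $V(g)\subseteq Y$ of at most $k$ variables. A state $\alpha$ on $T$ \emph{forces} $g$ to the value $b$ if $g$ has this value in every state on $T\cup V(g)$ that extends $\alpha$. Given a disjunction $C$ of $k$-conditions, we say that $\alpha$ \emph{satisfies} $C$ if it forces some member to $1$, and \emph{falsifies} $C$ if it forces all members to $0$.

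However long $C$ is, a few variables almost always decide it. The next lemma is modelled on the switching lemma of Segerlind, Buss and Impagliazzo~\cite{SBI04}, but gives one set of variables instead of a decision tree.

\begin{lemma}\label{Lem:Kernel}
For every $k$ there is a nondecreasing polynomial $h_k$, with $h_1(\Lambda)=\Lambda$, such that the following holds for all integers $\Lambda\ge1$. Let $\psi$ be $w$-consistent with $w\ge2(h_k(\Lambda)+k)$, and let $C$ be a disjunction of $k$-conditions. Then there is a set $T$ of at most $h_k(\Lambda)$ variables such that all but a $2^{-\Lambda}$ fraction of the states on $T$ satisfy or falsify $C$.
\end{lemma}

Suppose that each variable of a CNF formula is interpreted as a $k$-condition. Its clauses then become disjunctions of $k$-conditions, and a short refutation gives the Prover a winning strategy on a small family of tests.

\begin{theorem}\label{Thm:Criterion}
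Let $L=\lceil\log S\rceil+4$, $\Lambda=4L^4$ and $r\ge h_k(\Lambda)+k$, and let $\psi$ be $w$-consistent with $w\ge20L^2r^3$. Let $G$ be a CNF formula whose variables are interpreted as $k$-conditions. Assume that for each clause of $G$ there is a set of at most $r$ variables of $Y$ on which all but a $2^{-\Lambda}$ fraction of the states satisfy the clause. Then $G$ has no resolution refutation with at most $S$ clauses.
\end{theorem}

Taking $G=\cnf(\psi)$ gives the size-width relation.

\begin{theorem}\label{Thm:SizeWidth}
Let $\psi$ be a conjunction of xor-constraints of width at most $m$. If $\cnf(\psi)$ has a resolution refutation with at most $S$ clauses, then $0\equiv1$ is $w$-derivable from $\psi$ for some $w=m+O(\log^{14}S)$.
\end{theorem}

Each step of a $w$-derivation involves at most $2w$ variables, so resolution can reproduce it with clauses of width at most $2w$. Generating all resolvents of increasing width therefore gives the following.

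\begin{corollary}
If $\psi$ has $n\ge2$ variables and constraints of width at most $m$, and $\cnf(\psi)$ has a resolution refutation with $S$ clauses, then a resolution refutation can be found in time $n^{O(m+\log^{14}S)}$.
\end{corollary}

For general CNF formulas, finding a refutation in time quasi-polynomial in the size of the formula and of its shortest refutation is impossible unless NP has quasi-polynomial algorithms~\cite{AM20}.

\section{Simulating Resolution with Unit Propagation}\label{Sec:UP}

We now apply these results to encodings. A \emph{dictionary} for $\phi$ is a set $Y\supseteq X$ of variables in which each new variable names an affine form over $X$. Every solution of $\phi$ extends uniquely to $Y$. Let $\Sol$ be the affine space of these extensions, and let $\theta_Y$ be the conjunction of all xor-constraints over $Y$ that hold on $\Sol$. A \emph{translate} of an assumption set $\rho$ is obtained by choosing two solutions of $\phi$ and negating those literals of $\rho$ on whose variables the two solutions differ. Translates of inconsistent assumption sets are inconsistent.

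\begin{theorem}\label{Thm:Narrow}
Every $k$-parity encoding $F$ of $\phi$ of length $N$ has a dictionary $Y$ with $|Y|\le(k+1)N$ such that the following holds for all $S$ and all assumption sets $\rho$. If $F\land\rho'$ has a resolution refutation with at most $S$ clauses for every translate $\rho'$ of $\rho$, then $0\equiv1$ is $w$-derivable from $\theta_Y\land\rho$. Here $w$ does not depend on $\rho$, and
\[
w=O(\log^{14}S)\ \text{ if } k=1,\qquad w=O(\log^{c}(NS))\ \text{ in general},
\]
where $c$ depends only on $k$.
\end{theorem}

Unit propagation can follow a narrow derivation if every short parity over $Y$ has an alias variable, as in the propagation tables of~\cite{LJN13}. This gives our first main result.

\begin{theorem}\label{Thm:Collapse}
Let $\phi$ be a satisfiable xor-constraint conjunction with a $k$-parity encoding of length $N$ and overhead at most $S$. Then $\phi$ has a GE-simulation formula of length $N^{O(\log^{14}S)}$ if $k=1$, and of length $2^{O(\log^{c+1}(NS))}$ in general, where $c$ depends only on $k$.
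\end{theorem}

The converse is immediate. Given a GE-simulation formula $\psi$, cut the constraints of $\phi\land\psi$ into chains of constraints of width at most three and translate them to CNF. Unit propagation still finds every conflict, so we obtain a $1$-parity encoding whose length and overhead are linear in the length of $\phi\land\psi$. Hence, for every fixed $k$, a family of conjunctions has $k$-parity encodings of quasi-polynomial length and overhead if and only if it has GE-simulation formulas of quasi-polynomial length.

\section{Encodings and Lazy Parity Reasoning}\label{Sec:Lower}

For $n\ge2$, consider the satisfiable conjunction
\[
\phi_n=(x_1\X\dots\X x_n\X x'_1\X\dots\X x'_n\equiv1)\ \land\bigwedge_{1\le i,j\le n}(x_i\X x'_j\X d_{i,j}\equiv0).
\]
For a permutation $\pi$ of $\{1,\dots,n\}$ and a vector $a\in\{0,1\}^n$ of even weight, let
\[
\rho_{\pi,a}=\bigwedge_{i=1}^n(d_{i,\pi(i)}\equiv a_i).
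\]

\begin{example}\label{Ex:Subst}
The equivalence reasoning system \SUBST{}~\cite{LJN10,LJN13} substitutes constraints of width one or two into other constraints. From $\phi_n\land\rho_{\pi,a}$ it derives the $n$ equivalences $x_i\X x'_{\pi(i)}\equiv a_i$. Substituting them into the long constraint cancels its variables in pairs and leaves $0\equiv1$. Thus $\rho_{\pi,a}$ is inconsistent, and the conflict is found in $2n$ steps.
\end{example}

A narrow derivation of this conflict must pass through a parity that combines between a third and two thirds of the assumptions. Any one parity serves this purpose for only an exponentially small fraction of the permutations. Together with Theorem~\ref{Thm:Narrow}, this gives our second main result.

\begin{theorem}\label{Thm:Lower}
Let $F$ be a $k$-parity encoding of $\phi_n$ of length $N$. Assume that every formula $F\land\rho_{\pi,a}$ has a resolution refutation with at most $S$ clauses, as is the case when $F$ has overhead at most $S$.
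\begin{enumerate}
\item If $k=1$, then $\log N\cdot\log^{14}S=\Omega(n)$.
\item For every fixed $k$ there is $\varepsilon>0$ such that $\max(N,S)\ge2^{\Omega(n^\varepsilon)}$.
\end{enumerate}
\end{theorem}

In particular, whatever polynomially many short xor-constraints are added to a chain encoding of $\phi_n$, a solver whose proofs are resolution proofs needs $2^{\Omega((n/\log n)^{1/14})}$ steps under some assumptions. By Example~\ref{Ex:Subst}, the theorem also shows that the simulation of equivalence reasoning by resolution~\cite[Corollary~1]{LJN13} needs its bound on the width of the constraints. One long constraint defeats every $k$-parity encoding of polynomial length.

For Gauss-Jordan elimination no long constraint is needed. Cut the long constraint of $\phi_n$ into a chain of constraints of width at most three. Then, for each variable with more than three occurrences, give each occurrence after the first its own copy, and link consecutive copies by equivalences. The new variables are affine forms in the old ones, so every $k$-parity encoding of the resulting conjunction $\phi'_n$ is one of $\phi_n$.

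\begin{corollary}\label{Cor:Bounded}
Theorem~\ref{Thm:Lower} also holds for a conjunction $\phi'_n$ of length $O(n^2)$ in which every constraint has at most three variables and every variable occurs in at most three constraints.
\end{corollary}

On conjunctions with at most three occurrences per variable, unit propagation with parity explanations can simulate Gauss-Jordan elimination, given suitable choices, restarts and xor-constraint learning~\cite[Section~4]{LJN13}. So xor-constraints learned during the search can be exponentially more useful than xor-constraints added before the assumptions are known.

\subsection{Comparison with the Treewidth Bound}

The primal graph of $\phi_n$ has a tree decomposition with one bag containing all $x_i$ and $x'_j$, and one further bag $\{x_i,x'_j,d_{i,j}\}$ for each pair $i,j$. Its treewidth is thus $2n-1$, and~\cite[Theorem~7]{LJN13} gives a GE-simulation formula of length $2^{O(n)}$. By Theorem~\ref{Thm:Lower}, every $1$-parity encoding with overhead polynomial in $n$ has length $2^{\Omega(n/\log^{14}n)}$. For this family, replacing unit propagation by polynomial-size resolution saves at most a polylogarithmic factor in the exponent.

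\section{Conclusions}

We have shown that resolution cannot polynomially simulate Gauss-Jordan elimination through an encoding of the xor-constraints whose auxiliary variables are functions of boundedly many parities. On every instance, what such an encoding achieves with resolution can be achieved by redundant xor-constraints and unit propagation at quasi-polynomial cost. The proof gives a size-width relation for xor-constraints that is independent of the number of variables.

Two questions remain. We do not know whether the lower bound holds for arbitrary auxiliary variables, such as the outputs of counters. Lemma~\ref{Lem:Kernel} is the step that needs a bounded number of parities. We have also not optimized the exponent $14$, and do not know whether it can be lowered to $1$.

\newpage
\section{Proofs}

\subsection{Basic Properties of States}

Let $\psi$ be $w$-consistent throughout this subsection.

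\begin{proof}[of Lemma~\ref{Lem:States}]
Let $\Delta(M)$ be the set of $w$-derivable constraints over $M$. As $|M|\le w$, it is closed under linear combinations. It does not contain $0\equiv1$, so it is satisfiable. Restrictions of states are states because $\Delta(M')\subseteq\Delta(M)$. Suppose that a state $\alpha$ on $M'$ has no extension to $M$. Then a member of $\Delta(M)$ and some literals of $\alpha$ sum to $0\equiv1$. That member lies in $\Delta(M')$ and is violated by $\alpha$, a contradiction.
\qed
\end{proof}

Call a set of variables \emph{small} if it has at most $w/2$ elements. For affine forms $f$ and $f'$, each with a small set of variables, write $f\sim f'$ if the constraint $f\X f'\equiv0$ is $w$-derivable. This is an equivalence relation; transitivity holds because the sum of two such forms has at most $w$ variables. The classes $\zero$ and $\one$ of the two constants are distinct.

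For a small set $M$, let $[M]$ be the set of classes that contain a form over $M$. Let $M'$ also be small, let $f,g$ be forms over $M$, and let $f',g'$ be forms over $M'$. If $f\sim f'$ and $g\sim g'$, then $f\X g\sim f'\X g'$, since all constraints involved lie over $M\cup M'$. This has the following consequences.
\begin{itemize}
\item $[M]$ is a vector space over the two-element field, of dimension at most $|M|+1$.
\item $[M]\cap[M']$ is a subspace of both $[M]$ and $[M']$, with the same addition in both.
\item If $M\cup M'$ is small, then $[M\cup M']=[M]+[M']$, and this space has dimension at most $\dim[M]+|M'|$.
\end{itemize}
We never need a vector space that contains all the spaces $[M]$ at once.

An assignment to $M$ is a state exactly when it gives equal values to equivalent forms over $M$. So the states on $M$ are the linear maps $[M]\to\{0,1\}$ that send $\one$ to $1$. We use the word \emph{state} also for such maps on a subspace that contains $\one$.

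\begin{lemma}\label{Lem:Uniform}
Let $U$ and $K$ be subspaces of $[M]$ containing $\one$, and let $\kappa$ be a state on $K$. If $\sigma$ is a uniformly random extension of $\kappa$ to $[M]$, then $\sigma|_U$ is uniformly distributed over the states on $U$ that agree with $\kappa$ on $U\cap K$.
\end{lemma}
\begin{proof}
Each such state combines with $\kappa$ into a unique linear map on $U+K$. Each of these maps has the same number of extensions to $[M]$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Union}}

The rounds are numbered $1,\dots,2^L-1$. For $t\ge1$, let $\lambda(t)$ be the largest power of two that divides $t$, and put
\[
p(t)=t-\lambda(t),\qquad e(t)=t+\lambda(t).
\]
We say that $s$ is \emph{open at} $t$ if $s=0$ or $s\le t<e(s)$. The Adversary will remember all values of round $s$ for as long as $s$ is open.

\begin{lemma}\label{Lem:Schedule}
Let $1\le s,t<2^L$.
\begin{enumerate}
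\item[(a)] The numbers open at $t$ are $t,p(t),p(p(t)),\dots,0$. At most $L$ of them are positive.
\item[(b)] $p(t)$ is open at every $t'$ with $p(t)\le t'\le t$.
\item[(c)] $\lambda(e(s))\ge2\lambda(s)$ and $p(e(s))\le p(s)$, and $p(e(s))$ is open at $p(s)$.
\item[(d)] For every $a$, at most $L$ rounds $s$ satisfy $p(s)<a\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality $s\le t<s+\lambda(s)$ says that $s$ is obtained from the binary expansion of $t$ by clearing all bits of value less than $\lambda(s)$. This gives (a). The times at which a number is open form an interval that starts at that number, which gives (b). For (c), note that $s$ and $\lambda(s)$ are both odd multiples of $\lambda(s)$. Hence $\lambda(e(s))\ge2\lambda(s)$ and $p(e(s))\le e(s)-2\lambda(s)=p(s)$, and the interval argument of (b) applies. In (d), $s$ must be the least multiple of $\lambda(s)$ that is at least $a$, and $\lambda(s)$ has $L$ possible values.
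\qed
\end{proof}

\paragraph{The memory.}
Let $T_t$ be the variable set of the test named in round $t$. After round $t$, the Adversary holds a state $\sigma_t$ on a small set $M_t$. Initially $M_0=T_0=\emptyset$. In round $t$ she keeps only the values on
\[
K_t=M_{p(t)}\cup T_{t-1},
\]
and extends them to a state $\sigma_t$ on a set $M_t\supseteq K_t\cup T_t$, both to be specified below. Her answer is the restriction of $\sigma_t$ to $T_t$.

Since $M_{p(t)}\subseteq K_t\subseteq M_t$, Lemma~\ref{Lem:Schedule}(a) gives
\begin{equation}\label{Eq:Open}
M_s\subseteq K_t\subseteq M_t\qquad\text{whenever $s<t$ is open at $t$.}
\end{equation}
By Lemma~\ref{Lem:Schedule}(b), $p(t)$ is open at $t-1$. Thus $K_t\subseteq M_{t-1}$, and the values to be kept are available. Consecutive answers are compatible because both are restrictions of $\sigma_t$.

\paragraph{Births.}
For $0\le s\le t$, put
\[
Z_t^s=[M_s]\cap[K_{s+1}]\cap\dots\cap[K_t].
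\]
These are the classes whose values have been remembered continuously from round $s$ to round $t$. In particular, $\sigma_s$ and $\sigma_t$ agree on $Z_t^s$. As $K_s\subseteq M_{s-1}\cap M_s$, we have
\begin{equation}\label{Eq:Chain}
Z_t^{s-1}=Z_t^s\cap[K_s]\qquad(1\le s\le t).
\end{equation}
So we obtain a chain of subspaces $\{\zero,\one\}=Z_t^0\subseteq\dots\subseteq Z_t^t=[M_t]$. Define the sets of \emph{births}
\begin{align*}
J_t&=\{s\in\{1,\dots,t\}: Z_t^{s-1}\ne Z_t^s\},\\
J_t(B)&=\{s\in\{1,\dots,t\}: [T_B]\cap Z_t^{s-1}\ne[T_B]\cap Z_t^s\}\qquad(B\in\Tests).
\end{align*}
Clearly $J_t(B)\subseteq J_t$. By~\eqref{Eq:Chain}, $s\in J_t(B)$ holds exactly when some class in $[T_B]\cap Z_t^s$ lies outside $[K_s]$. The same class is a witness at all earlier times from $s$ on, so
\begin{equation}\label{Eq:Earlier}
s\in J_t(B)\ \text{ and }\ s\le t'\le t\quad\Longrightarrow\quad s\in J_{t'}(B).
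\end{equation}
We give each test the weight
\[
\omega_t(B)=2^{\lfloor|J_t(B)|/(2L+1)\rfloor},\qquad\text{and put}\qquad\Omega_t=\sum_{B\in\Tests}\omega_t(B).
\]
These quantities depend only on the sets chosen up to round $t$.

\paragraph{Choosing the set $M_t$.}
Say that a set $T$ \emph{touches $B$ over $M$} if
\[
[T_B]\cap[M\cup T]\ne[T_B]\cap[M].
\]
Let $\delta=1/(4L(r+1))$. The Adversary starts with $M=K_t\cup T_t$. As long as there is $C\in\Tests$ such that the tests touched by $T_C$ over $M$ have total $\omega_{t-1}$-weight greater than $\delta\Omega_{t-1}$, she adds $T_C$ to $M$. The final set is $M_t$. It has the following property.
\begin{quote}
(P) For every $C\in\Tests$, the tests touched by $T_C$ over $M_t$ have total $\omega_{t-1}$-weight at most $\delta\Omega_{t-1}$.
\end{quote}

Each addition increases the quantity
\[
\sum_{B\in\Tests}\omega_{t-1}(B)\bigl(\dim([T_B]\cap[M])-1\bigr)
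\]
by more than $\delta\Omega_{t-1}$, and this quantity lies between $0$ and $r\Omega_{t-1}$. So there are fewer than $r/\delta\le8Lr^2$ additions, and
\[
|M_t|\le|M_{p(t)}|+2r+(8Lr^2-1)r\le|M_{p(t)}|+9Lr^3.
\]
By Lemma~\ref{Lem:Schedule}(a), $|M_t|\le9L^2r^3$, and this bound also holds during the construction. Every set $M\cup T_C$ that we use therefore has at most $10L^2r^3\le w/2$ variables and is small.

\begin{lemma}\label{Lem:AllBirths}
$|J_t|\le L(r+1)$ for every $t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lem:Schedule}(b) and~\eqref{Eq:Open}, $M_{p(t)}\subseteq K_{t'}$ for $p(t)<t'\le t$. Hence $Z_t^s=Z_{p(t)}^s$ for $s\le p(t)$, and in particular $Z_t^{p(t)}=[M_{p(t)}]$. The space $Z_t^{t-1}=[K_t]$ has dimension at most $\dim[M_{p(t)}]+r$. So the chain has at most $r$ proper steps between $p(t)$ and $t-1$, and $|J_t|\le|J_{p(t)}|+r+1$. Now apply Lemma~\ref{Lem:Schedule}(a).
\qed
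\end{proof}

\begin{lemma}\label{Lem:FewBirths}
$\Omega_t\le2|\Tests|$ for every $t$. Consequently, $|J_t(B)|<(2L+1)(L+2)$ for every $t$ and $B$.
\end{lemma}
\begin{proof}
We use induction on $t$, starting from $\Omega_0=|\Tests|$. Tests with at most $2L$ births have weight $1$. Let $B$ have more births, and let $a$ be the smallest of the $2L+1$ largest elements of $J_t(B)$. By Lemma~\ref{Lem:Schedule}(a) and (d), at most $L$ of these elements are open at $t$, and at most $L$ satisfy $p(s)<a$. So one of them, say $s$, satisfies
\[
e(s)\le t\qquad\text{and}\qquad q:=p(s)\ge a\ge1.
\]
We \emph{charge} $B$ to $s$.

All births of $B$ smaller than $a$ are at most $q-1$, and by~\eqref{Eq:Earlier} they belong to $J_{q-1}(B)$. Thus $|J_{q-1}(B)|\ge|J_t(B)|-(2L+1)$, and
\[
\omega_t(B)\le2\omega_{q-1}(B).
\]
Next, take a class $u\in[T_B]\cap Z_t^s$ outside $[K_s]$. Since $M_q\subseteq K_s$, we have $u\notin[M_q]$. Since $s<e(s)\le t$, we have $u\in[K_{e(s)}]$. Lemma~\ref{Lem:Schedule}(c) and~\eqref{Eq:Open} give $M_{p(e(s))}\subseteq M_q$, so
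\[
u\in[M_q\cup T_{e(s)-1}].
\]
Therefore $T_{e(s)-1}$ touches $B$ over $M_q$.

Both $q$ and the set $T_{e(s)-1}$ depend only on $s$, and not on $B$. By property (P) of round $q$ and the induction hypothesis, the tests charged to $s$ have total $\omega_t$-weight at most $2\delta\Omega_{q-1}\le4\delta|\Tests|$. Only elements of $J_t$ are charged, so Lemma~\ref{Lem:AllBirths} gives
\[
\Omega_t\le|\Tests|+L(r+1)\cdot4\delta|\Tests|=2|\Tests|.
\]
Finally, $\omega_t(B)\le2^{L+1}$ implies $\lfloor|J_t(B)|/(2L+1)\rfloor\le L+1$.
\qed
\end{proof}

\paragraph{Choosing the state $\sigma_t$.}
The values of round $s$ must be chosen before it is known which of them will be remembered. The schedule leaves few possibilities. Let $s_0=s$ and $s_i=e(s_{i-1})$. By Lemma~\ref{Lem:Schedule}(c), $p(s_i)<s$ for all $i$, and $s_m<2^L$ implies $m\le L-1$. Let $\Cand_s$ be the family of all spaces
\[
[M_s]\cap\bigcap_{i=1}^m[M_{p(s_i)}\cup T_{C_i}]\qquad(m\ge0,\ s_m<2^L,\ C_1,\dots,C_m\in\Tests).
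\]
This family is known as soon as $M_s$ has been chosen, and it has at most $2^{L(L-1)+1}$ members.

\begin{lemma}\label{Lem:Candidates}
However the game continues, $Z_t^s\in\Cand_s$ for all $1\le s\le t<2^L$.
\end{lemma}
\begin{proof}
If $s_i<t'<s_{i+1}$, then $K_{t'}\supseteq M_{s_i}$ by~\eqref{Eq:Open}. So the term $[K_{t'}]$ in the definition of $Z_t^s$ contains the term $[M_s]$ if $i=0$, and the term $[K_{s_i}]$ if $i\ge1$. It can be omitted. Besides $[M_s]$, there remain the terms $[K_{s_i}]=[M_{p(s_i)}\cup T_{s_i-1}]$ with $i\ge1$ and $s_i\le t$.
\qed
\end{proof}

For a test $B$ and a state $\tau$ on a subspace of $[T_B]$, let $\beta_B(\tau)$ be the fraction of rejected states among the states on $T_B$ that extend $\tau$. Put $\Gamma=2^{L^2+1}$. In round $s$, the Adversary chooses the extension $\sigma_s$ of the values on $K_s$ so that
\begin{equation}\label{Eq:Markov}
\beta_B(\sigma_s|_{U})\le\Gamma\cdot\beta_B(\sigma_s|_{U\cap[K_s]})\qquad\text{for all }B\in\Tests,\ Z\in\Cand_s,\ U=[T_B]\cap Z.
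\end{equation}
To see that this is possible, choose the extension uniformly at random. The number $\beta_B(\sigma_s|_{U\cap[K_s]})$ does not depend on this choice, and by Lemma~\ref{Lem:Uniform} it is the expectation of the left-hand side. By Markov's inequality, each of the at most $\Gamma$ conditions fails with probability less than $1/\Gamma$.

\paragraph{The strategy does not lose.}
Let $B$ be the test named in round $t$. For $0\le s\le t$, put $U_s=[T_B]\cap Z_t^s$ and $b_s=\beta_B(\sigma_t|_{U_s})$. Since $U_0=\{\zero,\one\}$, we have $b_0\le2^{-4L^4}$. Since $U_t=[T_B]$, the number $b_t$ is $1$ if the answer is rejected and $0$ otherwise.

If $s\notin J_t(B)$, then $U_s=U_{s-1}$ and $b_s=b_{s-1}$. If $s\in J_t(B)$, we use that $\sigma_t$ agrees with $\sigma_s$ on $U_s$, and that $U_{s-1}=U_s\cap[K_s]$ by~\eqref{Eq:Chain}. Lemma~\ref{Lem:Candidates} and~\eqref{Eq:Markov} then give $b_s\le\Gamma b_{s-1}$. By Lemma~\ref{Lem:FewBirths},
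\[
b_t\le2^{(L^2+1)(2L+1)(L+2)-4L^4}<1,
\]
because $(1+L^{-2})(2+L^{-1})(1+2L^{-1})<4$ for $L\ge4$. Hence $b_t=0$.
\qed

\subsection{Proof of Lemma~\ref{Lem:Kernel}}

Call a condition $g$ \emph{alive} at a state $\alpha$ if $\alpha$ does not force it to $0$. If $\alpha$ forces a value, then so do all extensions of $\alpha$. Define
\[
\rk(g\mid T)=\dim[V(g)]-\dim([V(g)]\cap[T]).
\]
This number is at most $k$, and it does not increase when $T$ grows. If it is $0$, then every state on $T$ forces a value of $g$.

Let $m=\Lambda$ if $k=1$, and $m=2^k(\Lambda+k)$ otherwise. Put $\eta=(1-2^{-k})^m$, so that $k\eta\le2^{-\Lambda}$. We construct sets $\emptyset=T_0\subseteq\dots\subseteq T_k$ with
\begin{equation}\label{Eq:KernelSize}
|T_{i+1}|\le|T_i|+mk(|T_i|+1)^i.
\end{equation}
Call a state on $T_i$ \emph{good} if it satisfies $C$, or if every $g\in C$ that is alive at it has $\rk(g\mid T_i)\le k-i$. We ensure that at most an $i\eta$ fraction of the states on $T_i$ is not good.

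This suffices. Let $h_k(\Lambda)$ be the bound on $|T_k|$ obtained from~\eqref{Eq:KernelSize}. It is a nondecreasing polynomial with $h_1(\Lambda)=\Lambda$, and all sets used below are small. At a good state on $T_k$ that does not satisfy $C$, an alive condition would have rank $0$ and would be forced to $1$. So there is none, and the state falsifies $C$.

The state on $T_0$ is good. Suppose that $T_i$ has been constructed, where $i<k$, and let $g\in C$ have $\rk(g\mid T_i)=k-i$. By Lemma~\ref{Lem:Uniform}, whether $g$ is alive at a state on $T_i$ depends only on the restriction of this state to $[V(g)]\cap[T_i]$. This space contains $\one$ and has dimension at most $(k+1)-(k-i)=i+1$. So the indicator $I_g$ of being alive is a function of at most $i$ affine forms over $T_i$. It is therefore given by a polynomial of degree at most $i$ over the two-element field. These indicators span a space of dimension at most $(|T_i|+1)^i$.

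Let $W_0=T_i$. For $j=1,\dots,m$, let
\[
G_j=\{g\in C:\rk(g\mid W_{j-1})=\rk(g\mid T_i)=k-i\}.
\]
Choose $H_j\subseteq G_j$ whose indicators form a basis for the span of $\{I_g:g\in G_j\}$. Obtain $W_j$ by adding to $W_{j-1}$ the sets $V(g)$ for $g\in H_j$. Then $T_{i+1}=W_m$ satisfies~\eqref{Eq:KernelSize}.

Fix a good state $\alpha$ on $T_i$, and let $\sigma$ be a uniformly random extension of it to $T_{i+1}$. It remains to show that $\sigma$ is good with probability at least $1-\eta$. We may assume that $\alpha$ does not satisfy $C$. If $\sigma$ is not good, then some $g$ that is alive at $\sigma$ has $\rk(g\mid W_m)\ge k-i$. This $g$ is alive at the good state $\alpha$, so $\rk(g\mid T_i)\le k-i$, and $g$ belongs to every $G_j$. Hence we may also assume that every $G_j$ has a member that is alive at $\alpha$. By the choice of the basis, every $H_j$ then has such a member $g_j$, which depends only on $\alpha$.

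Reveal $\sigma$ on $W_1,\dots,W_m$ in turn. As $g_j\in G_j$, we have
\[
[V(g_j)]\cap[W_{j-1}]=[V(g_j)]\cap[T_i].
\]
By Lemma~\ref{Lem:Uniform}, given the values on $W_{j-1}$, the restriction of $\sigma$ to $V(g_j)$ is uniform over the states on $V(g_j)$ that agree with $\alpha$ on this intersection. There are at most $2^k$ of them, and one of them makes $g_j$ true, because $g_j$ is alive at $\alpha$. The value of $g_j$ is known once $W_j$ has been revealed. So all of $g_1,\dots,g_m$ are false with probability at most $\eta$. Otherwise $\sigma$ satisfies $C$ and is good.
\qed

\subsection{Proof of Theorem~\ref{Thm:Criterion}}

First note that compatible states on sets $T$ and $T'$ of size at most $r$ cannot force opposite values of a condition $g$. Indeed, by Lemma~\ref{Lem:States} they have a common extension to $T\cup T'\cup V(g)$.

Suppose that $G$ has a refutation with at most $S$ clauses, and write $g_z$ for the interpretation of the variable $z$. We define the following tests.
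\begin{itemize}
\item For each input clause $C$ of the refutation, the test $B_C$ uses the set given by the hypothesis. It rejects the states that do not satisfy $C$.
\item For each derived clause $C$, the test $B_C$ uses the set given by Lemma~\ref{Lem:Kernel}. It rejects the states that neither satisfy nor falsify $C$.
\item For each derived clause $C$ with pivot $z$, the test $B'_C$ uses the variables of $B_C$ together with $V(g_z)$. It rejects nothing.
\end{itemize}
There are at most $2S\le2^L$ tests, and they meet the assumptions of Theorem~\ref{Thm:Union}.

The Prover walks backwards through the refutation. He maintains that, when he names $B_C$, the answer does not satisfy $C$. He starts with the empty clause, which no state satisfies. If the answer to $B_C$ is not rejected, then $C$ is a derived clause and the answer falsifies it. The Prover now names $B'_C$. The new answer extends the old one and gives a value to $g_z$, so it falsifies one of the premises $C'$ of $C$. He then names $B_{C'}$, and by compatibility the answer does not satisfy $C'$.

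The walk visits at most $S$ clauses. So the Adversary loses within $2S-1\le2^L-1$ rounds, which contradicts Theorem~\ref{Thm:Union}.
\qed

\subsection{Proof of Theorem~\ref{Thm:SizeWidth}}

Let $L=\lceil\log S\rceil+4$, $\Lambda=4L^4$, $r=\Lambda+1$ and $w=m+20L^2r^3$. Then $w=m+O(\log^{14}S)$. Suppose that $\psi$ is $w$-consistent, and interpret each variable as itself.

Let $C$ be a clause of $\cnf(D)$ with $D$ in $\psi$, and let $T$ be the set that Lemma~\ref{Lem:Kernel} gives for $C$. Every state on $T$ extends to a state on $T\cup\vars(D)$. The extension is a solution of $D$ and so makes a literal of $C$ true. Hence no state on $T$ falsifies $C$, and all but a $2^{-\Lambda}$ fraction satisfy it. By Theorem~\ref{Thm:Criterion} with $k=1$, there is no refutation with at most $S$ clauses.
\qed

\subsection{Proof of Theorem~\ref{Thm:Narrow}}

Let $Y$ contain $X$ and a new variable for each parity $u_{z,i}$ in the definition of a $k$-parity encoding. This gives at most $kN$ variables. Interpret each variable of $X$ as itself, and each auxiliary variable $z$ as the $k$-condition $g_z$. Every clause of $F$ is then true at every point of $\Sol$. Put $L=\lceil\log S\rceil+4$ and $\Lambda=4L^4$.

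\paragraph{Case I: $k=1$.}
Each literal of $F$ is now an affine function on $\Sol$. The literals of a clause $C$ have no common zero on $\Sol$. By linear algebra, some of them, say $l_1,\dots,l_j$, satisfy $l_1\X\dots\X l_j=1$ on $\Sol$. For each clause, add to $Y$ variables $v_1,\dots,v_j$, where $v_i$ names $l_1\X\dots\X l_i$. Now $|Y|\le2N$, and $\theta_Y$ contains the constraints
\[
v_1\X l_1\equiv0,\qquad v_{i-1}\X l_i\X v_i\equiv0\quad(1<i\le j),\qquad v_j\equiv1,
\]
all of width at most three.

Let $r=\Lambda+1$ and $w=20L^2r^3=O(\log^{14}S)$, and suppose that $\theta_Y\land\rho$ is $w$-consistent. We consider states of this conjunction. For a clause $C$ of $F$, let $T$ be the set given by Lemma~\ref{Lem:Kernel}. Suppose that a state on $T$ falsifies $C$. Extending it to the variables of one displayed constraint at a time, we see by induction that it forces every $v_i$ to $0$. This contradicts $v_j\equiv1$. So all but a $2^{-\Lambda}$ fraction of the states on $T$ satisfy $C$. Each unit clause of $\rho$ is satisfied by the only state on its variable. By Theorem~\ref{Thm:Criterion}, $F\land\rho$ has no refutation with at most $S$ clauses, contrary to the assumption.

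\paragraph{Case II: general $k$.}
Let $\Lambda'=\Lambda+\lceil\log N\rceil$, $r=h_k(\Lambda')+k$ and $w=20L^2r^3$. Then $w$ is polynomial in $\log(NS)$.

The conjunction $\theta_Y$ is satisfiable and hence $w$-consistent. Its states on a set $T$, which we call \emph{proper}, are exactly the restrictions of the points of $\Sol$. For each clause $C$ of $F$, apply Lemma~\ref{Lem:Kernel} to $\theta_Y$ with the parameter $\Lambda'$, and let $T_C$ be the resulting set. No proper state falsifies $C$, because $C$ is true on $\Sol$. So the set $R_C$ of proper states on $T_C$ that do not satisfy $C$ contains at most a $2^{-\Lambda'}$ fraction of the proper states.

Suppose that $\theta_Y\land\rho$ is $w$-consistent. Let $v$ be a uniformly random element of the linear space of differences of points of $\Sol$. The substitution $y\mapsto y\X v(y)$ maps $\theta_Y$ to itself, $\rho$ to a translate $\rho_v$, and $w$-derivations to $w$-derivations. Hence $\theta_Y\land\rho_v$ is $w$-consistent, and its states are the states of $\theta_Y\land\rho$ shifted by $v$.

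Every state of $\theta_Y\land\rho$ on $T_C$ is proper, and its shift by the random $v$ is uniformly distributed over the proper states. Let $f_C(v)$ be the fraction of the states of $\theta_Y\land\rho_v$ on $T_C$ that lie in $R_C$. It follows that $f_C(v)$ has expectation at most $2^{-\Lambda'}$. As $F$ has at most $N$ clauses, we can fix $v$ with
\[
\sum_{C}f_C(v)\le N2^{-\Lambda'}\le2^{-\Lambda}.
\]
A state outside $R_C$ forces a literal of $C$ to $1$ with respect to $\theta_Y$. It does so with respect to $\theta_Y\land\rho_v$ as well, since adding constraints only removes extensions. The unit clauses of $\rho_v$ are satisfied as in Case I. By Theorem~\ref{Thm:Criterion}, $F\land\rho_v$ has no refutation with at most $S$ clauses, contrary to the assumption.
\qed

\subsection{Proof of Theorem~\ref{Thm:Collapse}}

Take $Y$ and $w$ from Theorem~\ref{Thm:Narrow}. Translates of inconsistent assumption sets are inconsistent, and $F$ has overhead at most $S$. So $0\equiv1$ is $w$-derivable from $\theta_Y\land\rho$ for every inconsistent $\rho$.

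For each $U\subseteq Y$ with $2\le|U|\le w+1$, introduce an alias variable $a_U$ for the parity $\bigoplus U$, and let $a_{\{y\}}=y$. Let $\psi$ consist of
\begin{enumerate}
\item the constraints that define the variables of $Y\setminus X$ in terms of $X$,
\item the constraints $a_U\X\bigoplus U\equiv0$ for $|U|\ge2$, and
\item all constraints of width at most three over the variables $a_U$ that follow from $\phi$ and these definitions.
\end{enumerate}
Every solution of $\phi$ extends uniquely to a solution of $\phi\land\psi$. The length of $\psi$ is $(|Y|+1)^{O(w)}=N^{O(w)}$, which gives the stated bounds.

Consider a $(w+1)$-derivation from $\theta_Y\land\rho$, and suppose that unit propagation on $\phi\land\psi\land\rho$ finds no conflict. We claim that no line is $0\equiv1$, and that for each line $\bigoplus U\equiv b$ with $U\ne\emptyset$, unit propagation derives $a_U\equiv b$. For a line from $\theta_Y$, this literal is in $\psi$. For a line from $\rho$, it is in $\rho$. Now consider the linear combination of earlier lines with variable sets $U_1$ and $U_2$. If one of the sets is empty, that line is $0\equiv0$ and nothing changes. If $U_1=U_2\ne\emptyset$, both right-hand sides equal the value derived for $a_{U_1}$, and the new line is $0\equiv0$. Otherwise $\psi$ contains $a_{U_1}\X a_{U_2}\X a_U\equiv0$, where $U$ is the symmetric difference of $U_1$ and $U_2$, and this constraint propagates the required value. The claim follows by induction.

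In particular, unit propagation finds a conflict whenever $\rho$ is inconsistent. Now let $\phi\land\rho$ be satisfiable and imply $x\equiv b$, where $x\in X$ does not occur in $\rho$. Let $l$ be the opposite literal $x\equiv b\X1$. Then $\rho\land l$ is inconsistent, so there is a $w$-derivation of $0\equiv1$ from $\theta_Y\land\rho\land l$. Replace the lines that introduce $l$ by $0\equiv0$, and recompute all linear combinations. Each line either stays the same or has $l$ added to it. The result is a $(w+1)$-derivation from $\theta_Y\land\rho$ of either $0\equiv1$ or $x\equiv b$. The first is impossible, because $\theta_Y\land\rho$ is satisfiable. As $\phi\land\psi\land\rho$ is also satisfiable, no conflict occurs, and by the claim unit propagation derives $x\equiv b$.
\qed

\subsection{Proof of Theorem~\ref{Thm:Lower}}

Take $Y$ and $w$ from Theorem~\ref{Thm:Narrow}. For every $\pi$, the parity $\bigoplus_i d_{i,\pi(i)}$ equals $1$ on all solutions of $\phi_n$. So every translate of $\rho_{\pi,0}$ has the form $\rho_{\pi,a}$ with $a$ of even weight. Hence $0\equiv1$ is $w$-derivable from $\theta_Y\land\rho_{\pi,0}$ for every $\pi$.

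For $A,A'\subseteq\{1,\dots,n\}$, write
\[
\chi(A,A')=\bigoplus_{i\in A}x_i\X\bigoplus_{j\in A'}x'_j.
\]
The projections of the solutions to the $2n$ variables $x_i,x'_j$ are all vectors of odd weight. So $\chi(A,A')$ and $\chi(A_1,A'_1)$ differ by a constant on $\Sol$ only if $(A_1,A'_1)=(A,A')$, or if $A_1$ and $A'_1$ are the complements of $A$ and $A'$.

Fix $\pi$ and a $w$-derivation of $0\equiv1$. We follow the usual argument for width lower bounds~\cite{BW01}. Label each line with a set $A\subseteq\{1,\dots,n\}$. Lines from $\theta_Y$ and the line $0\equiv0$ get $\emptyset$, the assumption on $d_{i,\pi(i)}$ gets $\{i\}$, and a linear combination gets the symmetric difference of the labels of its premises. By induction, a line with label $A$ is the sum of a constraint of $\theta_Y$ and the assumptions indexed by $A$. Its left-hand side therefore differs from $\chi(A,\pi(A))$ by a constant on $\Sol$.

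The label of the last line is not empty, because $0\equiv1$ is not in $\theta_Y$. For this label $\chi(A,\pi(A))$ is constant on $\Sol$, so $A=\{1,\dots,n\}$. Consider the first line whose label has at least $n/3$ elements. It is an assumption or the sum of two lines with smaller labels, so its label $A$ satisfies
\[
n/3\le|A|\le2n/3.
\]
We say that the variable set $U$ of this line \emph{serves} $\pi$.

Now fix $U\subseteq Y$, and suppose that it serves some permutation $\pi_0$, with label $A$. If it also serves $\pi$, then the corresponding label is $A$ or its complement, and in both cases $\pi(A)=\pi_0(A)$. Thus $U$ serves at most a fraction
\[
\binom{n}{|A|}^{-1}\le2^{-\min(|A|,\,n-|A|)}\le2^{-n/3}
\]
of all permutations. Every permutation is served by one of the at most $(|Y|+1)^w$ sets of size at most $w$. Therefore
\[
w\log\bigl((k+1)N+1\bigr)\ge n/3.
\]
For $k=1$ we have $w=O(\log^{14}S)$, which gives the first statement. In general $w=O(\log^c(NS))$, so $\log(NS)=\Omega(n^{1/(c+1)})$, which gives the second.
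\qed

\end{document}
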